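# THE LEADING EFFECT OF DEPENDENCE ON KERNEL ESTIMATES OF THE DERIVATIVES AND MODE FOR SMOOTH, RAPIDLY MIXING PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a stationary uniform mixing sequence with density $f$, the estimates

$$f_n^{(r)}(x)=\frac1{na_n^{r+1}}\sum_{j=1}^nK^{(r)}\Big(\frac{x-X_j}{a_n}\Big)$$

and the sample mode have, under standard conditions, the same limit laws as for independent data. We determine how far apart the dependent and independent laws are at sample size $n$. We assume mixing faster than every power, locally bounded joint densities which are smooth for up to three observations, a smooth compactly supported kernel, and $n^{-1+\gamma}\le a_n\le n^{-\gamma}$ for some $\gamma>0$. Where $f$ is positive, the total variation distance is $O(a_n^{2r+1}+1/n)$. We find the leading term of the difference, with and without studentization. For a unique nondegenerate mode and $a_n\ge n^{-1/5+\gamma}$, the Kolmogorov distance between the two laws of the sample mode is $(c+o(1))a_n^3$, with $c$ explicit. The proofs rest on an expansion to every order, in total variation, of the law of the observations falling in a window.

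AMS Subject Classification: 62G07, 62G20, 60F05

Keywords: Derivatives, Mode, Uniform Mixing, Total Variation, Asymptotic Expansion, Fourier Transform.

## 1. Introduction

For independent observations, the kernel estimate of the mode was studied by Parzen (1962) and Romano (1988), and the estimates of derivatives by Bhattacharya (1967). Abdulal (1986) carried consistency and asymptotic normality over to uniform mixing sequences. The dependence does not appear in his limit laws.

Its size before the limit has been examined mainly for the density itself. Hart (1984) and Hall, Lahiri and Truong (1995) studied its contribution to the mean integrated square error. Kuffner, Lee and Young (2019) studied cumulants and the block bootstrap for $r=0$. Neumann (1998) coupled a weakly dependent sample with an independent one. His bound on the number of unmatched points brings the standardized estimates within $O((a_n^{1/2}+(na_n)^{-1/2})\log n)$ of each other, whatever $r$ may be. De Bernardini, Gallesco and Popov (2018) compared the unordered sample of a nearly independent Markov chain with an independent sample in total variation, with a bound that does not decrease with $n$.

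In the proof of Abdulal's Theorem 1, the dependence enters the normalized variance through a term of order $a_n$, which is then discarded. That term contains the factor $[\int K^{(1)}]^2$, so it is in fact zero. What, then, is the true effect of dependence on the laws of $f_n^{(r)}(x)$ and of the sample mode?

We answer this under conditions (C1)–(C5) below, which require more mixing and more smoothness than Abdulal's. Where $f>0$ and $na_n^{2r+1}\to\infty$, the total variation distance from the independent law is $(c_r+o(1))a_n^{2r+1}$. If $na_n^{2r+1}\to0$, it is $(c'+o(1))/n$, where $c'$ depends on neither the kernel nor $r$ (Theorem 2). For a unique nondegenerate mode and $a_n\ge n^{-1/5+\gamma}$, the Kolmogorov distance is $(c+o(1))a_n^3$ (Theorem 3). All three constants are explicit. At the usual bandwidth $n^{-1/7}$ the rate for $f_n^{(1)}$ and the mode is $n^{-3/7}$, whereas the coupling bound above is $n^{-1/14}\log n$.

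A variance calculation suggests the order $a_n^{2r+1}$. The difficulty is to control the whole law to this accuracy. Depending on the bandwidth, the difference can be smaller than any given power of $(na_n)^{-1/2}$, so no Edgeworth expansion of fixed length covers all cases. We expand around the independent law instead (Theorem 1).

For independent summands, expansions of this kind go back to Bergström (1951), and the orthogonality argument in Lemma 1 is related to those of Roos (2010) and Han and Niles-Weed (2024). The recursion in Lemma 2 adapts to measures the characteristic function methods of Tikhomirov (1980) and Heinrich (1982).

## 2. The Law of $f_n^{(r)}(x)$, $r=0,1,\dots$

Let $\{X_n\}$ be strictly stationary with density $f$ and uniform mixing coefficients $\alpha(j)$. Thus $|P(AB)-P(A)P(B)|\le\alpha(j)P(A)$ when $A$ is determined by $X_1,\dots,X_k$ and $B$ by $X_{k+j},X_{k+j+1},\dots$. Write $\|\cdot\|$ for the total variation norm and $d_{TV}=\frac12\|\cdot\|$. We use only the following consequence of uniform mixing [see Bradley (2005)]:

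$$\big\|\mathcal L\big((X_i)_{i\le k},(X_i)_{i\ge k+j}\big)-\mathcal L\big((X_i)_{i\le k}\big)\otimes\mathcal L\big((X_i)_{i\ge k+j}\big)\big\|\le2\alpha(j).\tag{1}$$

Fix $r\ge0$ and a bounded open interval $I$, and write $a=a_n$. Our conditions are these.

**(C1)** $\alpha(j)=O(j^{-b})$ for every $b$.

**(C2)** $\inf_If>0$. For each $p\ge1$, the vectors $(X_{k_1},\dots,X_{k_p})$, $k_1<\dots<k_p$, have densities on $I^p$ bounded by a constant depending only on $p$.

**(C3)** These densities have continuous partial derivatives, bounded uniformly in the indices, up to order $2r+1$ when $p\le2$ and up to order $r$ when $p=3$.

**(C4)** $K$ vanishes outside $[-1,1]$, $\int K=1$, and $K^{(r)}$ is Lipschitz on $\mathbb R$.

**(C5)** $n^{-1+\gamma}\le a\le n^{-\gamma}$ for some $\gamma>0$.

A star marks a statistic computed from independent observations with density $f$. A quantity is *negligible* if it is $O(n^{-b})$ for every $b$. Throughout, $n$ is large, and the positive constants $c,C$ depend neither on $n$ nor on the position of the window.

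Let $J\subset I$ be an interval of length $2a$. The unordered sample in $J$ is the counting measure

$$M_n=\sum_{k=1}^n1\{X_k\in J\}\,\delta_{X_k}.$$

Finite counting measures on $J$ form a semigroup under addition. The finite signed measures on this semigroup form a commutative Banach algebra under convolution, which we write as a product. Let $e_k$ be the unit mass at the $k$th summand of $M_n$. Taking expectations setwise, put

$$\chi=Ee_k,\qquad\xi_k=e_k-\chi,\qquad\xi_S=\prod_{k\in S}\xi_k .$$

The law of $M_n$ is $\Psi_n=E(e_1\cdots e_n)$, and the law of $M_n^*$ is $\chi^n$.

Fix $q\ge3$ and let $m\ge1$. A finite nonempty set of positive integers is a *chain* if its successive gaps are at most $m$. A chain with at least $2$ and fewer than $q$ elements is a *cluster*. A set $S$ is *admissible* if all its maximal chains are clusters. We then put $w_S=\prod_AE\xi_A$, the product being over these clusters, with $w_\emptyset=1$.

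The first lemma measures what is gained by forgetting the order of the observations.

**Lemma 1.** Assume (C2), and let $a$ be small. Let $\mathcal S$ be any family of admissible $d$-element subsets of $N$ consecutive integers, $2\le d\le N$. Then $\sum_{S\in\mathcal S}w_S\chi^{N-d}$ has a density with respect to $\chi^N$ whose $L^2(\chi^N)$ norm is at most $(Cm\sqrt a)^d$. The constant $C$ does not depend on $N,d,m$ or $a$.

*Proof.* Let $Y_k=X_k$ if $X_k\in J$, and let $Y_k=\dagger$, an extra point, otherwise. Let $\mu$ be the law of $Y_k$. For a cluster $A$, the signed measure $E\bigotimes_{k\in A}(\delta_{Y_k}-\mu)$ integrates to zero in each coordinate. By (C2), its density $L_A$ with respect to $\mu^{\otimes A}$ is bounded on $J^A$. Setting a coordinate equal to $\dagger$ amounts to integrating it over $J$ and changing the sign. Hence $|L_A|\le Ca^j$ where $j$ coordinates equal $\dagger$, and

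$$\|L_A\|_2\le(C\sqrt a)^{|A|}.$$

For admissible $S$ put $L_S=\prod_AL_A$. The measure $w_S\chi^{N-d}$ is the image of $L_S\,\mu^{\otimes N}$ under the map to counting measures. Its density is therefore the average of $L_S$ over all permutations of the $N$ coordinates. Group the permutations by the image of $S$. This gives an average of $\binom Nd$ functions of norm at most $\|L_S\|_2$. They are orthogonal, since each is centered in each of its $d$ variables. The density thus has norm at most

$$\binom Nd^{-1/2}(C\sqrt a)^d\le(d/N)^{d/2}(C\sqrt a)^d .$$

An admissible set has $l\le d/2$ clusters and is determined by their largest elements, sizes and gaps. So

$$|\mathcal S|\le\sum_{1\le l\le d/2}\binom Nl\binom{d-1}{l-1}m^{d-l}\le(2m)^d(2eN/d)^{d/2}.$$

Multiplying the last two bounds proves the lemma. ∎

**Lemma 2.** Assume (C1), (C2) and (C5). Let $m=\lceil n^\eta\rceil$ with $0<\eta<\gamma/2$. For each $b$ and each sufficiently large $q$,

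$$\Big\|\Psi_n-\sum_{S\subset\{1,\dots,n\}\text{ admissible}}w_S\chi^{n-|S|}\Big\|=O(n^{-b}).$$

*Proof.* Put $\Pi_k=e_1\cdots e_k$ and $\Pi_0=1$, so that $\Pi_k=\chi\Pi_{k-1}+\xi_k\Pi_{k-1}$. With $j=\max(i-m-1,0)$, telescoping gives

$$\Pi_{i-1}=\chi^{i-1-j}\Pi_j+\sum_{l=j+1}^{i-1}\chi^{i-1-l}\xi_l\Pi_{l-1}.\tag{2}$$

Insert (2) in $\xi_k\Pi_{k-1}$, and again in each resulting term of the sum, stopping when a term has $q$ factors $\xi$. With $j(A)=\max(\min A-m-1,0)$ we obtain

$$\Pi_k=\chi\Pi_{k-1}+\sum_{|A|<q}\xi_A\chi^{k-j(A)-|A|}\Pi_{j(A)}+\sum_{|A|=q}\xi_A\chi^{k-\min A+1-q}\Pi_{\min A-1},$$

where $A$ runs over chains with largest element $k$.

Take expectations. In the first sum, (1) lets us replace $E(\xi_A\Pi_{j(A)})$ by $(E\xi_A)\Psi_{j(A)}$ at a cost of $C\alpha(m)$. The chain $\{k\}$ then contributes zero. In the second sum use $\|\chi\|=\|\Pi_l\|=1$ and $\|\xi_l\|\le2\cdot1\{X_l\in J\}+Ca$. By (C2), each term has expected norm at most $Ca^q$. Hence

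$$\Psi_k=\chi\Psi_{k-1}+\sum_{\substack{A\text{ cluster}\\ \max A=k}}w_A\chi^{k-j(A)-|A|}\Psi_{j(A)}+\rho_k,\qquad\|\rho_k\|\le Cm^q(\alpha(m)+a^q).\tag{3}$$

Start from $k=n$ and substitute (3) repeatedly, until each term ends in $\Psi_0=1$ or in some $\rho_k$. The terms ending in $\Psi_0$ give each admissible subset of $\{1,\dots,n\}$ exactly once. The coefficient of $\rho_k$ is

$$\sum_{S\subset\{k+m+1,\dots,n\}\text{ admissible}}w_S\chi^{n-k-|S|}.$$

Since $m\sqrt a\to0$, Lemma 1 bounds its norm by $1+\sum_{d\ge2}(Cm\sqrt a)^d\le2$. The total error is at most $Cnm^q(\alpha(m)+a^q)$, which is $O(n^{-b})$ for large $q$. ∎

The identity $\Psi_n=\sum_S(E\xi_S)\chi^{n-|S|}$, summed over all subsets of $\{1,\dots,n\}$, is exact. It is also an asymptotic expansion.

**Theorem 1.** Assume (C1), (C2) and (C5). The following hold uniformly in $J$.

(a) For every integer $D\ge1$ and every $\delta>0$,

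$$\Big\|\Psi_n-\sum_{|S|\le D}(E\xi_S)\chi^{n-|S|}\Big\|=O(n^\delta a^{(D+1)/2}).$$

(b) For every $b$, uniformly in measurable sets $B$,

$$P(M_n\in B)\le2P(M_n^*\in B)^{1/2}+O(n^{-b}).$$

*Proof.* Apply Lemma 2 with $(D+1)\eta<\delta$, $b\ge D+1$ and $q>D$. By Lemma 1, the admissible sets with $|S|>D$ contribute $O((m\sqrt a)^{D+1})$. If $|S|\le D$, then by (1), $E\xi_S$ is within $C\alpha(m)$ of the product of $E\xi_A$ over the maximal chains of $S$. This product is $w_S$ if $S$ is admissible and zero otherwise. As $n^D\alpha(m)$ is negligible, (a) follows.

By Lemma 1, the sum in Lemma 2 has a density of $L^2(\chi^n)$ norm at most $2$. The Schwarz inequality gives (b). ∎

We turn to the estimates. Let $f_{1,1+j}$ be the density of $(X_1,X_{1+j})$ on $I^2$, and define

$$g_j(x,y)=f_{1,1+j}(x,y)-f(x)f(y),\qquad G(x,y)=\sum_{j\ge1}[g_j(x,y)+g_j(y,x)],$$

$$G_{kl}(x)=(\partial_1^k\partial_2^lG)(x,x).$$

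By (1), $\iint_{I^2}|g_j|\le2\alpha(j)$. Interpolation with (C3), by the Gagliardo–Nirenberg inequality, bounds the derivatives of $g_j$ of order at most $2r$ by $C\alpha(j)^{1/(2r+3)}$. The series may therefore be differentiated $2r$ times, and its tails decrease faster than every power. Also,

$$|G_{rr}(x)-G_{rr}(y)|\le C\sum_j\min(|x-y|,j^{-2})\le C|x-y|^{1/2}.\tag{4}$$

Let $x$ lie in a compact subset of $I$, and take $J=[x-a,x+a]$. Put

$$R=\int[K^{(r)}]^2,\qquad\sigma_n^2=\frac{f(x)R}{na^{2r+1}},\qquad\hat\sigma_n^2=\frac1{n^2a^{2r+2}}\sum_{j=1}^n\Big[K^{(r)}\Big(\frac{x-X_j}a\Big)\Big]^2,$$

$$Z_n=\frac{f_n^{(r)}(x)-Ef_n^{(r)}(x)}{\sigma_n},\qquad V_n=\frac{\hat\sigma_n^2}{\sigma_n^2},\qquad T_n=\frac{Z_n}{\sqrt{V_n}},$$

with $T_n=0$ if $V_n=0$. Thus $T_n$ is the estimate studentized as if the data were independent. All three variables are functions of $M_n$. Finally put $\varepsilon_n=a^{2r+1}+1/n$ and

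$$\Delta_2=\frac{G_{rr}(x)}{n\sigma_n^2}=\frac{G_{rr}(x)}{f(x)R}\,a^{2r+1},\qquad\Delta_3=\frac{G_{r0}(x)}{n\sigma_nf(x)},\qquad\Delta_4=\frac{G_{00}(x)}{nf(x)^2}.$$

Each of these is $O(\varepsilon_n)$.

**Lemma 3.** Assume (C1)–(C5). Let $m=\lceil n^\eta\rceil$ with $0<\eta<\gamma/20$, and let $\kappa=n^{-\gamma/2}$. Fix $q\ge3$ and $D\ge2$, and put

$$\nu=\sum_{\substack{S\subset\{1,\dots,n\}\text{ admissible}\\0<|S|\le D}}w_S\chi^{n-|S|},\qquad\hat\nu(t,s)=\int e^{itZ_n+isV_n}d\nu .$$

Write $\lambda=is-t^2/2$ and $Q(t,s)=\frac12[\Delta_2(it)^2+2\Delta_3(it)\lambda+\Delta_4\lambda^2]$. Then, uniformly for $|t|,|s|\le m$,

$$\hat\nu(t,s)=e^\lambda Q(t,s)+O(m^{10}\kappa\varepsilon_n).$$

*Proof.* Note that $a$, $(na)^{-1/2}$ and $\varepsilon_n$ are all $O(\kappa)$, and that $m^{10}\kappa\to0$. Let

$$U(y)=\frac{K^{(r)}((x-y)/a)}{\sqrt{naf(x)R}},\qquad\zeta=e^{itU+isU^2}-1 .$$

Then $Z_n=\sum U(X_j)-nEU(X_1)$ and $V_n=\sum U(X_j)^2$. Integration of the function $M\mapsto\exp\{i\int(tU+isU^2)\,dM\}$ turns convolutions into products. It sends $\chi$ and $w_A$ to

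$$\hat\chi=1+E\zeta(X_1),\qquad\hat w_A=E\prod_{k\in A}[\zeta(X_k)-E\zeta(X_k)].$$

Consequently

$$\hat\nu(t,s)=e^{-itnEU(X_1)}\hat\chi^n\sum_S\hat w_S\hat\chi^{-|S|}.\tag{5}$$

For $g\in C^r(J)$, a change of variable and integration by parts give

$$\int Ug=\frac1{n\sigma_n}\int K(u)g^{(r)}(x-au)\,du,\qquad\int U^2g=\frac1{nf(x)R}\int[K^{(r)}(u)]^2g(x-au)\,du.\tag{6}$$

Since $U$ is supported in $J$ and $|U|\le C(na)^{-1/2}$,

$$\zeta=itU+\lambda U^2+\zeta_3,\qquad\int|\zeta_3|\le Cm^3\kappa/n,\qquad\int|\zeta|\le Cm\sqrt{a/n}.\tag{7}$$

Both $1/(n\sigma_n)$ and $1/n$ are $O(\sqrt{\varepsilon_n/n})$, so

$$\Big|\int\zeta g\Big|\le Cm^2\sqrt{\varepsilon_n/n}\;\|g\|_{C^r}.\tag{8}$$

For a pair $A=\{k,k+j\}$ we have $\hat w_A=\iint\zeta(y)\zeta(y')g_j(y,y')\,dy\,dy'$. Apply (6)–(8) in each variable. This gives $|\hat w_A|\le Cm^4\varepsilon_n/n$ and

$$n^2\hat w_A=\Big(\frac{it}{\sigma_n}\partial_1^r+\frac\lambda{f(x)}\Big)\Big(\frac{it}{\sigma_n}\partial_2^r+\frac\lambda{f(x)}\Big)g_j\,\Big|_{(x,x)}+O(nm^5\kappa\varepsilon_n),$$

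where the coefficients of the two operators are held fixed. There are $n-j$ pairs with gap $j\le m$, and the tail $j>m$ of the series for $G$ is negligible. Hence

$$\sum_{|A|=2}\hat w_A=Q(t,s)+O(m^6\kappa\varepsilon_n).$$

For a cluster of size $p$, $\hat w_A$ is the integral of $\zeta^{\otimes p}$ against a signed sum of $2^p$ products of joint densities. There are at most $nm^{p-1}$ such clusters. When $p=3$, use (8) in one variable and (7) in the other two. When $p\ge4$, use (7) in all variables. We get

$$\sum_{|A|=3}|\hat w_A|\le Cm^6a\sqrt{\varepsilon_n/n},\qquad\sum_{|A|\ge4}|\hat w_A|\le Cm^7a^2/n .$$

Both are $O(m^6\kappa\varepsilon_n)$, because $1/n\le\varepsilon_n$. In particular $\sum_A|\hat w_A|=O(m^5\varepsilon_n)$. The sets with two or more clusters therefore contribute $O(m^{10}\varepsilon_n^2)$ to the sum in (5).

Finally, (6) and (7) give $\hat\chi^{-|S|}=1+O(m\kappa)$ for $|S|\le D$, and

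$$n\log\hat\chi=nE\zeta(X_1)+O(m^2a)=itnEU(X_1)+\lambda+O(m^3\kappa).$$

Substitution in (5) completes the proof. ∎

Let $\varphi$ be the standard normal density, and let $H_1=z$, $H_2=z^2-1$, $H_3=z^3-3z$, $H_4=z^4-6z^2+3$.

**Theorem 2.** Assume (C1)–(C5), and let $0<\delta<\gamma/2$. Uniformly for $x$ in compact subsets of $I$, with errors measured in total variation norm,

$$\mathcal L(Z_n)-\mathcal L(Z_n^*)=\Big[\frac{\Delta_2}2H_2+\frac{\Delta_3}2H_3+\frac{\Delta_4}8H_4\Big]\varphi\,dz+O(n^{-\delta}\varepsilon_n),\tag{9}$$

$$\mathcal L(T_n)-\mathcal L(T_n^*)=\Big[\frac{\Delta_2}2H_2-\frac{\Delta_3}2H_1\Big]\varphi\,dz+O(n^{-\delta}\varepsilon_n).\tag{10}$$

In particular, the distance $d_{TV}$ between the dependent and independent laws of $f_n^{(r)}(x)$ is

$$\Big(\frac{|G_{rr}(x)|}{\sqrt{2\pi e}\,f(x)R}+o(1)\Big)a^{2r+1}\qquad\text{if }na^{2r+1}\to\infty,$$

$$\Big(\frac{|G_{00}(x)|}{16f(x)^2}\int|H_4|\varphi+o(1)\Big)\frac1n\qquad\text{if }na^{2r+1}\to0 .$$

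*Proof.* Choose $\eta<\gamma/20$ with $0<12\eta<\gamma/2-\delta$. By Lemmas 1 and 2 we may choose $q$ and $D$ so that $\|\Psi_n-\chi^n-\nu\|=O(n^{-3})$. Moreover, $\nu$ has a density of $L^2(\chi^n)$ norm at most $1$.

*Step 1: test functions.* Let $\ell=\log n$. By Bernstein's inequality, the event that $|Z_n^*|>\ell/2$ or $|V_n^*-1|>1/4$ has negligible probability. By the Schwarz inequality, the corresponding set has negligible $|\nu|$-measure. The Hermite terms in (9) and (10) have negligible mass outside $[-\ell,\ell]$. It is therefore enough to evaluate $\int F(Z_n,V_n)\,d\nu$, uniformly in $h$, for

$$F(z,v)=h(zv^{-\beta})\,\omega(v).$$

Here $\beta=0$ for (9) and $\beta=\frac12$ for (10). The function $h$ is Borel, bounded by $1$ and supported in $[-\ell,\ell]$. The fixed smooth function $\omega$ equals $1$ on $[\frac34,\frac54]$ and is supported in $[\frac12,2]$.

Put $\hat F(t,s)=\iint e^{-itz-isv}F(z,v)\,dz\,dv$. Substitute $z=uv^\beta$ and integrate by parts in $v$. For every $k\ge0$,

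$$|\hat F(t,s)|\le C_k\,\ell\,\Big(\frac{1+\ell|t|}{1+|s|}\Big)^k.\tag{11}$$

*Step 2: high frequencies.* The function $K^{(r)}$ is Lipschitz and nonconstant, and $\inf_If>0$. So the law of $K^{(r)}((x-X_1)/a)$ dominates $ca$ times the law of a variable $W$ uniform on the range of $K^{(r)}$. We can therefore write $\chi=\chi_0+\chi_1$ with nonnegative parts, where

$$\hat\chi_0=ca\,\psi(t',s'),\qquad\psi(t',s')=Ee^{it'W+is'W^2},$$

with $t'=t/\sqrt{naf(x)R}$ and $s'=s/(naf(x)R)$.

Van der Corput's lemma gives $|\psi|\le C(|t'|+|s'|)^{-1/2}$. Also $|\psi|<1$ away from the origin, and $(W,W^2)$ has a nonsingular covariance matrix. Thus $1-|\psi|\ge c\min(1,t'^2+s'^2)$. It follows that, for all $t$ and $s$,

$$|\hat\chi|\le\exp\{-c\min(a,t^2/n)\}.\tag{12}$$

Write $\nu=\chi^{n-D}\nu_0$, where $\|\nu_0\|\le Cn^D$. Expand $(\chi_0+\chi_1)^{n-D}$ and delete the terms of degree less than $5$ in $\chi_0$. This changes $\nu$ into a measure $\nu'$. Since $na\ge n^\gamma$, the norm $\|\nu-\nu'\|$ is negligible. Furthermore,

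$$|\hat\nu'(t,s)|\le Cn^{D+5}|\psi(t',s')|^5\le Cn^{D+8}(|t|+|s|)^{-5/2}.\tag{13}$$

So $\hat\nu'$ is integrable, and $\int F\,d\nu'=(2\pi)^{-2}\iint\hat F\hat\nu'$.

By (11) and (13), the region $|t|+|s|>n^{2D+24}$ contributes $O(n^{-3})$. In the remaining region, the part with $|t|>\ell$ is negligible by (12). The part with $|t|\le\ell$ and $|s|>m$ is negligible by (11). Again by (11), the integral of $\hat Fe^\lambda Q$ outside the rectangle $|t|\le\ell$, $|s|\le m$ is negligible. On this rectangle Lemma 3 applies. Hence

$$\int F\,d\nu=\frac1{4\pi^2}\iint\hat F\,e^\lambda Q\,dt\,ds+O(m^{12}\kappa\varepsilon_n),\tag{14}$$

and the error is $O(n^{-\delta}\varepsilon_n)$.

*Step 3: the main term.* For $v$ near $1$, Fourier inversion gives

$$\Lambda(u,v):=\frac1{4\pi^2}\iint\hat F(t,s)e^{itu+\lambda v}dt\,ds=\int h\big((u+\sqrt v\,z)v^{-\beta}\big)\varphi(z)\,dz .$$

By (11) we may differentiate under the first integral. The main term in (14) is thus

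$$\tfrac12\big[\Delta_2\partial_u^2+2\Delta_3\partial_u\partial_v+\Delta_4\partial_v^2\big]\Lambda(0,1).$$

If $\beta=0$, then $\partial_v\Lambda=\frac12\partial_u^2\Lambda$ and $\partial_u^k\Lambda(0,1)=\int hH_k\varphi$. This gives (9).

If $\beta=\frac12$, then $\Lambda(u,v)=\int h(z)\varphi(z-u/\sqrt v)\,dz$. The three second derivatives at $(0,1)$ are $\int hH_2\varphi$, $-\frac12\int hH_1\varphi$ and $0$. This gives (10).

The last assertions follow from $\Delta_3=O(\sqrt{a^{2r+1}/n})$ and $\int|H_2|\varphi=4/\sqrt{2\pi e}$. ∎

Theorem 2 decides when one may resample single observations instead of blocks without losing second order accuracy. Let $\hat P_n(z)$ be Efron's bootstrap estimate of $P(T_n\le z)$. Call it *second order correct* if its error, uniformly in $z$, is $o_P((na)^{-1/2})$. For the theory with independent data, see Hall (1991).

**Corollary.** Assume (C1)–(C5) and $G_{rr}(x)\ne0$. Suppose that, for the given $f,K,x$ and $a_n$, the bootstrap is second order correct for independent data. Then it is second order correct for $\{X_n\}$ if and only if $na^{4r+3}\to0$.

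*Proof.* The quantity $\sup_z|\hat P_n(z)-P(T_n^*\le z)|$ is a function of $M_n$. By Theorem 1(b), it is $o_P((na)^{-1/2})$ for the dependent data too. Both $\Delta_3$ and $1/n$ are $o((na)^{-1/2})$. So (10) gives

$$\sup_z|P(T_n\le z)-P(T_n^*\le z)|=\frac{|\Delta_2|(1+o(1))}{2\sqrt{2\pi e}}+o((na)^{-1/2}).$$

This is $o((na)^{-1/2})$ exactly when $na^{4r+3}\to0$. ∎

At the usual bandwidth $a\asymp n^{-1/(2r+5)}$, the criterion fails for $r=0,1$ and holds for every $r\ge2$.

## 3. The Law of the Mode

In this section $r=1$, so $R=\int[K^{(1)}]^2$. Let $\theta_n$ be the smallest maximizer of $f_n$. We add one condition.

**(C6)** $f$ is uniformly continuous with a unique mode $\theta\in I$, and $f^{(2)}(\theta)<0$. The derivative $K^{(2)}$ is Lipschitz, and $a\ge n^{-1/5+\gamma}$.

The customary linearization $\theta_n-\theta\approx-f_n^{(1)}(\theta)/f^{(2)}(\theta)$ is too crude for our purpose. We use an exact relation instead.

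**Lemma 4.** Assume (C1)–(C6) with $r=1$. There is a closed interval $I_0\subset I$ centered at $\theta$ such that, with probability $1-O(1/(na^2))$, the point $\theta_n$ is interior to $I_0$ and

$$\theta_n\le y\iff f_n^{(1)}(y)\le0\qquad\text{for all }y\in I_0.\tag{15}$$

The same holds for independent data.

*Proof.* Choose $I_0$ and $c_1>0$ so that $f^{(2)}\le-3c_1$ on $I_0$. Outside the interior of $I_0$, the supremum of $f$ is less than $f(\theta)$. Also $Ef_n\to f$ uniformly.

Let $\phi_n$ and $\phi$ be the empirical and true characteristic functions. Let $k$ be the Fourier transform of $K$, which is integrable. As in Parzen (1962) and Abdulal (1986),

$$\sup_y|f_n(y)-Ef_n(y)|\le\frac1{2\pi}\int|\phi_n(t)-\phi(t)|\,|k(at)|\,dt .$$

By (1), $E|\phi_n(t)-\phi(t)|^2\le C/n$. Minkowski's inequality bounds the second moment of the supremum by $C/(na^2)$. By Chebyshev's inequality, $\theta_n$ is interior to $I_0$ with the stated probability.

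For independent data and $y\in I_0$, Bernstein's inequality gives

$$P(|f_n^{(2)}(y)-Ef_n^{(2)}(y)|>c_1)\le2\exp(-cna^5).$$

By Theorem 1(b), the corresponding probability for $\{X_n\}$ is negligible, uniformly in $y$. Now $Ef_n^{(2)}\to f^{(2)}$ uniformly on $I_0$, and $f_n^{(2)}$ has Lipschitz constant at most $Ca^{-4}$. A union bound over a grid of mesh $a^5$ shows that $f_n^{(2)}<0$ on $I_0$, except with negligible probability. Strict concavity and an interior maximum give (15). ∎

For large $n$, the function $Ef_n$ is likewise strictly concave on $I_0$ and has a unique maximizer $\bar\theta_n$. Since $Ef_n^{(1)}(\theta)=O(a)$, we have $\bar\theta_n-\theta=O(a)$. Put

$$\tau_n^2=\frac{f(\theta)R}{na^3[f^{(2)}(\theta)]^2}.$$

**Theorem 3.** Assume (C1)–(C6) with $r=1$, and let $0<\delta<\gamma/2$. Uniformly in $z\in\mathbb R$,

$$P\Big(\frac{\theta_n-\bar\theta_n}{\tau_n}\le z\Big)-P\Big(\frac{\theta_n^*-\bar\theta_n}{\tau_n}\le z\Big)=-\frac{G_{11}(\theta)}{2f(\theta)R}\,a^3z\varphi(z)+O(n^{-\delta}a^3).\tag{16}$$

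Consequently,

$$\lim_{n\to\infty}a^{-3}\sup_y|P(\theta_n\le y)-P(\theta_n^*\le y)|=\frac{|G_{11}(\theta)|}{2\sqrt{2\pi e}\,f(\theta)R}.$$

*Proof.* By (C6), $1/(na^2)\le n^{-5\gamma}a^3$ and $\tau_n=O(a)$. Let $y=\bar\theta_n+z\tau_n$. If $y\notin I_0$, then $z\varphi(z)$ is negligible, and (16) follows from Lemma 4.

Let $y\in I_0$, and evaluate $Z_n$ and $\sigma_n$ at $x=y$. The event $f_n^{(1)}(y)\le0$ is the event $Z_n\le u$, where $u=-Ef_n^{(1)}(y)/\sigma_n$. Here $\varepsilon_n\le2a^3$, while $\Delta_3$ and $\Delta_4$ are $O(a^4)$. Since $\int_{-\infty}^uH_2\varphi=-u\varphi(u)$, relations (15) and (9) give

$$P(\theta_n\le y)-P(\theta_n^*\le y)=-\frac{G_{11}(y)}{2f(y)R}\,a^3u\varphi(u)+O(n^{-\delta}a^3).\tag{17}$$

We have $Ef_n^{(1)}(\bar\theta_n)=0$, and $f^{(3)}$ is bounded on $I$. The mean value theorem therefore gives

$$u=z\,[1+O(a(1+|z|))],\qquad u/z\ge c\quad(z\ne0).$$

Hence $u\varphi(u)=z\varphi(z)+O(a)$ uniformly. By (4),

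$$\Big|\frac{G_{11}(y)}{f(y)}-\frac{G_{11}(\theta)}{f(\theta)}\Big|\le C\,[a(1+|z|)]^{1/2}.$$

As $a^{1/2}\le n^{-\gamma/2}$, substitution in (17) proves (16). The limit follows from $\max_z|z\varphi(z)|=(2\pi e)^{-1/2}$. ∎

**Remark 1.** The constants need not vanish. Let $g$ be bounded, with $\int gf=0$, $\int g^2f=1$ and $0<|\rho|\sup g^2<1$. The stationary Markov chain with transition density $f(y)[1+\rho g(x)g(y)]$ satisfies Doeblin's condition. It satisfies (C1)–(C3) when $f$ and $g$ are smooth and $f>0$ near the closure of $I$. For this chain

$$G_{rr}(x)=\frac{2\rho}{1-\rho}\,[(fg)^{(r)}(x)]^2 .$$

The same chain shows the role of (C3). Suppose that $f(y)g(y)=\operatorname{sgn}(y-x)|y-x|^\beta$ near $x$, with $0<\beta<1$, and that $K$ is symmetric and unimodal. For $r=1$,

$$\operatorname{Var}Z_n-\operatorname{Var}Z_n^*=2\sum_{j=1}^{n-1}(n-j)\rho^j\Big(\int Ufg\Big)^2,$$

which has exact order $a^{1+2\beta}$. Continuity of the joint densities, as assumed by Abdulal, does not give the order $a^3$ even for the variance.

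**Remark 2.** Since only (1) was used, $\alpha(j)$ may be replaced throughout by the coefficient of absolute regularity. The theorems therefore cover the Gaussian autoregression with standard normal marginal and correlations $\rho^j$, $|\rho|<1$. At its mode,

$$G_{11}(0)=\frac1\pi\sum_{j\ge1}\frac{\rho^j}{(1-\rho^{2j})^{3/2}} .$$
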